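\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}

\begin{document}
\begin{center}
{\Large\bf A Direct Convergence Analysis of\\
Discrete Observers for Inertial Navigation\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give an elementary convergence proof for the strapdown observer of Zhao
and Slotine, assuming bounded acceleration, bounded sampling intervals, and
gains of norm uniformly below one. No contraction theory is needed. In
quaternion form, convergence is global and exponential. In Euler angles the
global claim is false, as two examples show. There, for nonnegative gains, we
prove exponential convergence whenever the initial roll error is at most $\pi$
and the initial tilt error is less than the clearance of the true motion from
gimbal lock. This tilt bound is sharp.
\end{abstract}

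\section{Introduction}

This paper gives a direct proof of convergence for the observer of Zhao and
Slotine \cite{ZS}, which corrects an inertial navigation system with sampled
attitude and position. Their analysis uses contraction theory \cite{LS}. Later
designs with intermittent measurements appear in \cite{BB2,BT,WT}, and a
related continuous-time hierarchy in \cite{Lopez}. These concern different
observers, and we know of no later proof for this one.

The state consists of Euler angles $x=(\psi,\theta,\phi)^T$ (roll, pitch,
heading), velocity $v$ and position $r$. It is driven by the turn rate $\omega$
and the acceleration $\gamma$, both known in body axes:
\begin{equation}\label{sys}
\dot x=H(x)^{-1}\omega,\qquad \dot v=A\gamma,\qquad \dot r=v .
\end{equation}
With $R_j$ the rotation about the $j$th coordinate vector $e_j$,
\[
A=R_3(\phi)R_2(\theta)R_1(\psi),\qquad
H=\begin{bmatrix}1&0&-\sin\theta\\
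0&\cos\psi&\cos\theta\sin\psi\\
0&-\sin\psi&\cos\theta\cos\psi\end{bmatrix}.
\]
(The preprint \cite{ZS} misprints $\cos\theta$ as $\cos\phi$ in $H$.) The
matrix $H$ is singular at gimbal lock, $\theta=\pm\pi/2$. Alternatively,
attitude is a unit quaternion $q$ with $\dot q=\frac12\Omega(\omega)q$, where
$\Omega$ is skew-symmetric, and $A(q)u=qu\bar q$.

The main result of \cite{ZS} is that the observer converges globally and
exponentially, in either representation. The argument passes to virtual
displacements, imports a metric in which the generalized Jacobian vanishes,
applies a hybrid contraction theorem, and takes limits down the hierarchy. We
replace this by a conserved quantity, an averaging identity and a scalar
recursion, all for the actual errors. This proves the quaternion statement in
full. The Euler-angle statement cannot be proved in full, because it is false.
One further inequality gives it with a sharp bound on the initial tilt error.

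Several ingredients are borrowed. The order of the three steps and the use of
the skew-symmetry of $\Omega$ come from \cite{ZS}. The conserved attitude error
is classical and is basic to invariant filtering \cite{BB1,BB2}. Describing
tilt by a point of the sphere is also standard \cite{CSM}.

Section \ref{basic} states the result and gives the basic proof. Section
\ref{ext} treats other gains, angle wrapping, and other measurements. Section
\ref{counter} contains the counterexamples, and Section \ref{concl} concludes.
The Appendix verifies the one kinematic identity we use.

\section{Basic Argument}\label{basic}

Measurements arrive at times $0=t_0<t_1<\cdots\to\infty$. Put
$I_i=[t_i,t_{i+1})$ and $\Delta t_i=t_{i+1}-t_i$. Subscript $i$ denotes the
value at $t_i$, superscripts $-$ and $+$ the values before and after an update,
and initial values are taken at $t_0^+$. Hats denote estimates and tildes
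errors, as in $\tilde v=\hat v-v$. The observer estimates attitude by one of
\begin{align}
\dot{\hat q}&=\tfrac12\Omega\hat q, &
\hat q_i^+&=F_{1i}\hat q_i^-+(I-F_{1i})q_i, \label{oq}\\
\dot{\hat x}&=H(\hat x)^{-1}\omega, &
\hat x_i^+&=k_i\hat x_i^-+(1-k_i)x_i, \label{ox}
\end{align}
and then, with $\hat A=A(\hat q)$ or $A(\hat x)$, uses
\begin{align}
\dot{\hat v}&=\hat A\gamma, &
\hat v_{i+1}^+&=\hat v_{i+1}^-+\frac1{\Delta t_i}
 \Big(r_{i+1}-r_i-\int_{I_i}\hat v\,dt\Big), \label{ov}\\
\dot{\hat r}&=\hat v, &
\hat r_i^+&=F_{3i}\hat r_i^-+(I-F_{3i})r_i . \label{or}
\end{align}
As in \cite{ZS}, $\hat q$ is not normalized, and all gains satisfy
\[
|k_i|,\ \|F_{1i}\|,\ \|F_{3i}\|\ \le\ \kappa,\qquad 0<\kappa<1,
\]
in the spectral norm. We take $\omega$ and $\gamma$ continuous, with
$|\gamma|\le G$ and $\Delta t_i\le T$. In Euler angles we also assume
$|\theta(t)|\le\theta_m<\pi/2$ and $|\hat\theta(0)|<\pi/2$. The bounds $G$, $T$
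and $\theta_m$ are implicit in \cite{ZS}, whose argument needs a bounded
coupling, a rate in time, and a nondegenerate metric. The \emph{tilt error} is
the angle between the true and estimated verticals in body axes,
\[
g=A^Te_3=(-\sin\theta,\ \cos\theta\sin\psi,\ \cos\theta\cos\psi)^T
\quad\text{and}\quad \hat g=\hat A^Te_3 .
\]

\begin{theorem}
Under these assumptions, and for any $\hat v(0)$ and $\hat r(0)$, the attitude,
velocity and position errors tend to zero exponentially in each of the
following cases.
\begin{itemize}
\item[(a)] Observer \eqref{oq}, with any $\hat q(0)\in\mathbb R^4$.
\item[(b)] Observer \eqref{ox}, with $k_i\ge0$, initial tilt error less than
$\pi/2-\theta_m$, $|\tilde\psi(0)|\le\pi$, and any initial heading.
\end{itemize}
\end{theorem}

Since $t<(i+1)T$ on $I_i$, it suffices to show that each error is $O(\rho^i)$
on $I_i$ for some $\rho\in(\kappa,1)$. Implied constants may depend on the
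solution. Summing a geometric series shows that, for $u_i\ge0$,
\begin{equation}\label{rec}
u_{i+1}\le\kappa u_i+O(\rho^i)\quad\Longrightarrow\quad u_i=O(\rho^i).
\end{equation}

\noindent{\bf First}, we bound the attitude error, and with it
$\varepsilon_i=\sup_{I_i}\|\hat A-A\|$.

\medskip
\emph{Case (a).} We have $\dot{\tilde q}=\frac12\Omega\tilde q$ and
$\tilde q_i^+=F_{1i}\tilde q_i^-$. So $|\tilde q|$ is constant on $I_i$ and at
most $\kappa^i|\tilde q(0)|$. Since
$\|\hat A-A\|\le|\tilde q|(2+|\tilde q|)$, we get $\varepsilon_i=O(\kappa^i)$.

\medskip
\emph{Case (b).} Between updates, $A$ and $\hat A$ both solve
$\dot A=A[\omega]$, where $[\omega]u=\omega\times u$ (see Appendix). As
$[\omega]$ is skew-symmetric,
\begin{equation}\label{const}
\hat AA^T\ \text{is constant on each } I_i .
\end{equation}
So is $V=1-\hat g\cdot g=1-e_3^T\hat AA^Te_3$. With $a=\tilde\psi$ and
$b=\tilde\theta$, it is given by the haversine formula
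\begin{equation}\label{hav}
V(a,b)=1-\cos b+\cos\theta\cos(\theta+b)\,(1-\cos a).
\end{equation}
An update replaces $(a,b)$ by $(k_ia,k_ib)$ at fixed $\theta$, so we
differentiate $V$ along rays. On the convex region
$|a|,|b|,|\theta+b|<\pi/2$,
\begin{equation}\label{ray}
\begin{split}
aV_a+bV_b&=b\sin b\,\cos a
 +\cos\hat\theta\,\big(a\sin a\,\cos\theta-b\sin\theta\,(1-\cos a)\big)\\
&\ge(1-\cos b)\cos a+\cos\hat\theta\cos\theta\,(1-\cos a)\cos a
 \ =\ V\cos a .
\end{split}
\end{equation}
The first line uses
$\cos\theta\sin\hat\theta=\sin b+\sin\theta\cos\hat\theta$. The second uses
$u\sin u\ge(1+\cos u)(1-\cos u)$ for $u=a,b$, and $b\sin\theta\le\cos\theta$,
which holds because $0<\cos\hat\theta\le\cos\theta-b\sin\theta$ by concavity.

Let $V_0$ be the initial value of $V$. The tilt hypothesis says that
$c=1-V_0-\sin\theta_m>0$. As long as $V\le V_0$,
\begin{equation}\label{safe}
\cos\theta\cos\hat\theta\cos a=1-V-\sin\theta\sin\hat\theta\ \ge\ c .
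\end{equation}
Hence $a$ and $\hat\theta$ start in $(-\pi/2,\pi/2)$ and, between updates, stay
there with cosines at least $c$. In particular the solution continues to exist.
Also $\cos b\ge1-V>0$, so \eqref{ray} applies and shows that $s^{-c}V(sa,sb)$
is nondecreasing on $(0,1]$. An update therefore stays in the region and gives
\[
V^+\le\kappa^c\,V^- .
\]
By induction $V\le\rho^{2i}V_0$ on $I_i$, where $\rho=\kappa^{c/2}\in(\kappa,1)$.
Then \eqref{hav} and \eqref{safe} give $|a|+|b|\le C\rho^i$ on $I_i$ for a
constant $C$.

For the heading, $\hat A$ and $R_3(\tilde\phi)A$ differ only in roll and pitch,
so $\|\hat AA^T-R_3(\tilde\phi)\|\le|a|+|b|$. By \eqref{const}, on $I_i$,
\[
2\big|\sin\tfrac12(\tilde\phi-\tilde\phi_i^+)\big|
=\|R_3(\tilde\phi)-R_3(\tilde\phi_i^+)\|\le2C\rho^i .
\]
Once $C\rho^i<1$, continuity forces
$|\tilde\phi-\tilde\phi_i^+|\le\pi C\rho^i$. Thus \eqref{rec} applies to
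$|\tilde\phi_i^+|$, and both $\sup_{I_i}|\tilde x|$ and $\varepsilon_i$ are
$O(\rho^i)$.

\bigskip
\noindent{\bf Second}, consider the velocity. Since
$\dot{\tilde v}=(\hat A-A)\gamma$, any two values of $\tilde v$ on $I_i$ differ
by at most $GT\varepsilon_i$. Since $r_{i+1}-r_i=\int_{I_i}v\,dt$, update
\eqref{ov} leaves an average of such differences,
\[
\tilde v_{i+1}^+=\frac1{\Delta t_i}\int_{I_i}
 \big(\tilde v_{i+1}^--\tilde v(t)\big)\,dt .
\]
Therefore
\begin{equation}\label{vel}
\sup_{I_{i+1}}|\tilde v|\le GT(\varepsilon_i+\varepsilon_{i+1})=O(\rho^i).
\end{equation}

\noindent{\bf Third}, consider the position. On $I_i$ the error $\tilde r$
moves by at most $T\sup_{I_i}|\tilde v|=O(\rho^i)$, and update \eqref{or}
multiplies it by a matrix of norm at most $\kappa$. So \eqref{rec} applies to
$|\tilde r_i^+|$, and $\tilde r=O(\rho^i)$ on $I_i$. The theorem is proved.
\hfill$\square$

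\bigskip
\noindent{\bf Extension 1}: Attitude and position may be sampled on different
schedules, each with gaps at most $T$. The first step is unchanged. The
inequality in \eqref{vel} holds on the position intervals, since it does not
require $\hat A$ to be continuous, so $\tilde v$ decays exponentially. Every
window $(t,t+T]$ contains a position update, whence
$|\tilde r(t+T)|\le\kappa|\tilde r(t)|+\int_t^{t+T}|\tilde v|$. Now apply
\eqref{rec} at the multiples of $T$.

\medskip
\noindent{\bf Extension 2}: If velocity is measured and updated like position,
with gains of norm at most $\kappa$, the third step applies to $\tilde v$ and
replaces the second.

\section{Extensions of the Basic Argument}\label{ext}

We keep the standing assumptions of Section \ref{basic}. Section \ref{local}
covers the remaining Euler-angle gains of \cite{ZS}, for small initial error.
Section \ref{wrap} removes the restriction on initial tilt by a small change to
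the update. In both, only the first step needs attention. Section \ref{dist}
treats distance measurements.

\subsection{Negative and Matrix Gains}\label{local}

Allow $k_i$ in \eqref{ox} to have either sign, or to be a matrix of norm at
most $\kappa$ that commutes with $\Theta=AH$ (or with $\Theta=H$), evaluated at
$x_i$, $\hat x_i^-$ or $\hat x_i^+$. Then
$|\Theta\tilde x_i^+|\le\kappa|\Theta\tilde x_i^-|$.

Put $z=|H(x)\tilde x|$. It is uniformly equivalent to $|\tilde x|$, because
$H^TH$ has eigenvalues $1$ and $1\pm\sin\theta$. Since $H$ is Lipschitz,
$z^+\le\kappa z^-+O((z^-)^2)$. Taylor's formula and \eqref{kin} give
$\|\hat A-A\|=z+O(z^2)$. Both remainders are uniform for $|\theta|\le\theta_m$.
Fix any $\rho\in(\kappa,1)$, let $\mu=(\rho/\kappa)^{1/3}$, and choose
$\delta>0$ so that, while $z\le\delta$, the pitch estimate stays away from
$\pm\pi/2$ and
\[
z/\mu\le\|\hat A-A\|\le\mu z,\qquad z^+\le\mu\kappa z^- .
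\]
By \eqref{const}, $\|\hat A-A\|=\|\hat AA^T-I\|$ is constant on $I_i$. So if
$\mu^2z_i^+<\delta$, then by continuity $z\le\mu^2z_i^+$ throughout $I_i$, and
$z_{i+1}^+\le\rho z_i^+$. Hence \emph{all errors tend to zero exponentially if
$\tilde x(0)$ is small enough}.

Solutions in case (b) eventually meet this condition. Their errors, like those
in case (a), are therefore $O(\rho^i)$ for every $\rho>\kappa$.

\subsection{Wrapped Angles}\label{wrap}

Suppose that before each update $\hat\psi$ is shifted by a multiple of $2\pi$
to make $|a|\le\pi$, and that $0\le k_i\le1/3$. Put $m=\theta+b/2$,
$P=\sin^2(b/2)$ and $Q=\cos^2m\,\sin^2(a/2)$. As
$0<\cos\theta\cos\hat\theta=\cos^2m-P$, formula \eqref{hav} gives
\[
\max(P,Q)\le V/2\le P+Q .
\]
Write $k=k_i$ and $\sigma=\sin(k\pi/2)$. For $|u|\le\pi/2$ we have
$|\sin ku|\le\sigma|\sin u|$, because $\sin ku/\sin u$ is nondecreasing on
$(0,\pi/2]$. Also $(2-k)m=m^++(1-k)\hat\theta$, so concavity gives
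$\cos m^+\le(2-k)\cos m$. Both $\sigma$ and $(2-k)\sigma$ increase on
$[0,1/3]$, to $1/2$ and $5/6$. Hence
\[
V^+\le2\big(\tfrac14P+\tfrac{25}{36}Q\big)\le\tfrac{17}{18}\,V .
\]
After finitely many updates the hypotheses of case (b) hold, and no further
shift occurs. Thus \emph{every solution that does not hit gimbal lock converges
exponentially, whatever its initial error}.

\subsection{Distance Measurements}\label{dist}

Let the position data at each $t_i$ be the distances to four known,
non-coplanar points $p_1,\dots,p_4$, which may depend on $i$. The functions
$Y_j(r)=|r-p_j|^2-|r-p_{j+1}|^2$, $j=1,2,3$, are affine in $r$. If $J$ has rows
$(p_{j+1}-p_j)^T$, then
\[
d:=\tfrac12J^{-1}\big(Y(\hat r)-Y(r)\big)=\tilde r .
\]
The distance observer of \cite{ZS} subtracts $\ell_id_i^-$ from $\hat r_i^-$,
for a scalar gain $\ell_i$, and $(d_{i+1}^--d_i^+)/\Delta t_i$ from
$\hat v_{i+1}^-$. Since $d_{i+1}^--d_i^+=\int_{I_i}\tilde v\,dt$, these are
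exactly \eqref{or} with $F_{3i}=(1-\ell_i)I$, and \eqref{ov}. The theorem
therefore applies when $|1-\ell_i|\le\kappa$.

\section{Counterexamples}\label{counter}

Two points prevent the Euler-angle argument of \cite{ZS} from being global. Its
metric $H^TH$ degenerates at gimbal lock. Moreover, the metric depends on
$\hat x$ but is given the same value on both sides of an update, although
$\hat x$ jumps. (For resets between different norms, see \cite{BLC}.) We now
show that the conclusion itself fails.

Take a steady turn $x(t)=(0,\theta,\pm t)^T$ with $\theta$ constant. Then $g$
is constant, $\omega=\pm g$, and $\dot{\hat g}=\hat g\times\omega$. Between
updates, $\hat g$ rotates about $g$ with period $2\pi$.

\medskip
\noindent{\bf The tilt bound is sharp.} Let $\theta=\theta_m$ and $t_1>2\pi$,
and let the tilt error equal $\pi/2-\theta_m$. The circle traced by $\hat g$
passes through $-e_1$, so \eqref{ox} reaches gimbal lock before $t_1$.

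\medskip
\noindent{\bf Example 1.} Avoiding gimbal lock is not enough. Let
$x(t)=(0,-\pi/4,t)^T$, $t_i=2\pi i$ and $\hat x(0)=(\pi,-\pi/4,0)^T$. Take
$k_i=1/3$, so that $k_i^2=1/9$ as in the simulation of \cite{ZS}. On $I_0$,
\[
\hat g(t)=\Big(\frac{\cos t}{\sqrt2},\ -\sin t,\ -\frac{\cos t}{\sqrt2}\Big)^T .
\]
So $|\hat\theta|\le\pi/4$, the pitch estimate returns to $-\pi/4$, and
$\hat\psi$ increases from $\pi$ to $3\pi$. The update resets $\hat\psi$ to
$\pi$. Roll and pitch do not depend on heading, so they repeat this motion
forever, and the tilt error is always $\pi/2$. With $t_i=2\pi ni$ the same
happens for $k_i=1/(2n+1)$, hence for arbitrarily small gains.

\medskip
\noindent{\bf Example 2.} Wrapping does not rescue all gains. Let
$\theta=\pi/6$. The great circle $\hat g\perp g$ is the graph
\[
b(a)=\arctan(-\sqrt3\cos a)-\pi/6,
\]
on which $|\hat\theta|\le\pi/3$. At $a=\pi/2$, $5\pi/6$ and $\pi$, the ratio
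$b(a)/a$ equals $-1/3$, $0.175\ldots$ and $1/6$. It therefore equals $0.17$ at
two points $a_1<a_2$ of $(\pi/2,\pi)$. Start at $(a_1,b(a_1))$, and choose the
direction of turn and the sampling period so that $a$ increases to $a_2$ in one
interval. The gain $k_i=a_1/a_2\in(\frac12,1)$ returns the error to
$(a_1,b(a_1))$. No wrapping of roll ever occurs, and the tilt error again stays
at $\pi/2$.

\section{Concluding Remarks}\label{concl}

The observer converges because the gyroscopes preserve the attitude error, the
velocity update forgets the past in one step, and the position error obeys a
stable scalar recursion. The only delicate question is whether an attitude
update reduces the preserved error. This is immediate for quaternions, and in
Euler angles it is answered by \eqref{ray}. We have not revisited the
disturbance bounds or the general nonlinear-output criterion of \cite{ZS}, and
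we do not claim that the gain $1/3$ in Section \ref{wrap} is optimal.

\section*{Appendix}

We have $R_j'=R_j[e_j]$, and $R^T[u]R=[R^Tu]$ for every rotation $R$. The
product rule applied to $A=R_3(\phi)R_2(\theta)R_1(\psi)$ gives
\begin{equation}\label{kin}
dA=A\,\big[\,e_1\,d\psi+R_1^Te_2\,d\theta+R_1^TR_2^Te_3\,d\phi\,\big]
  =A\,[\,H\,dx\,],
\end{equation}
since the three vectors shown are the columns of $H$. Hence $\dot A=A[\omega]$
along every solution of $H(x)\dot x=\omega$.

\end{document}
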